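\documentclass[11pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hth}{\hat\theta}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Uniform Precise Deviations for the Ewens--Pitman Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K_n$ be the number of types in the Ewens--Pitman model with $0<\alpha\le\alpha_0<1$ and $\theta>-\alpha$. We prove one formula for the tails of $K_n$ and one for its point probabilities. They hold at all levels $2\le k\le n-1$ once $k+n^\alpha$ is large, with relative error $O(1/(k\ln(2+n^\alpha/k)))$. The constants depend only on $\alpha_0$, so $\theta$ may vary arbitrarily with $n$. Three overlapping expansions reduce the relative error to any negative power of $k+n^\alpha$, with the same uniformity. For fixed parameters, the precise large deviation formula of Peng and Zhou, multiplied by a Mittag-Leffler factor and a Stirling factor, has relative error $O(1/k)$ throughout $n^\alpha\le k\le n-1$.
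\end{abstract}

\maketitle

\section{Introduction}

The Ewens--Pitman model \cite{P1} adds a second parameter to the sampling formula of Ewens \cite{E}. It describes the types in a sample from a population with Poisson--Dirichlet frequencies $PD(\alpha,\theta)$, where $0<\alpha<1$ and $\theta>-\alpha$. The number $K_n$ of types among the first $n$ individuals is a Markov chain with $K_1=1$ and
\[
\PP(K_{n+1}=k+1\mid K_n=k)=1-\PP(K_{n+1}=k\mid K_n=k)=\frac{\theta+k\alpha}{\theta+n}.
\]
By \cite[Theorem 3.8]{P2}, $K_n/n^\alpha$ converges almost surely to a tilted Mittag-Leffler variable $S_{\alpha,\theta}$. Its law is determined by
\begin{equation}\label{ML}
\PP(S_{\alpha,\theta}\in dy)=\frac{y^{\theta/\alpha}}{M(\theta)}\PP(S_{\alpha,0}\in dy),\qquad
M(s)=\EE S_{\alpha,0}^{s/\alpha}=\frac{\Gamma(1+s/\alpha)}{\Gamma(1+s)}\quad(s>-\alpha).
\end{equation}
Dolera and Favaro \cite{DF} gave a Berry--Esseen bound for this limit. Large and moderate deviation principles are due to Feng and Hoppe \cite{FH} and to Favaro, Feng and Gao \cite{FFG}. Bercu and Favaro \cite{BF} proved a concentration inequality and asked for sharp large deviations. When $\theta$ is proportional to $n$, the fluctuations are Gaussian \cite{CDF,BCDF}.

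The closest work to ours is by Peng and Zhou \cite{PZ}. For $x\in(0,1)$ let $h(z)=\ln z-x\ln(1-(1-z)^\alpha)$, let $z(x)$ be its critical point in $(0,1)$, and put $I(x)=h(z(x))$. For fixed $\alpha,\theta$ and a fixed proportion $x=k/n$, they show that $\PP(K_n\ge k)=\mathcal A_n(k)[1+O(1/n)]$, where
\begin{equation}\label{PZ}
\mathcal A_n(k)=\frac{n^{(1/\alpha-1)\theta-1/2}\,x^{\theta/\alpha-1}}{\alpha M(\theta)\,z(x)\sqrt{2\pi|h''(z(x))|}}\,\frac{e^{-nI(x)}}{1-e^{-I'(x)}}.
\end{equation}
They also state a moderate deviation formula, obtained by letting $x\to0$.

Formula \eqref{PZ} comes from a Gaussian saddle point. It is not asymptotically exact when $k$ is of order $n^\alpha$ or when $n-k$ is bounded, and it is not uniform in $\theta$. This article removes these three restrictions, treats the lower tail as well, and carries the approximation to every order.

\subsection{Notations}
\begin{itemize}
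\item We fix $\alpha_0\in(0,1)$ and always assume $0<\alpha\le\alpha_0$, $\theta>-\alpha$ and $2\le k\le n-1$. We put $m=n-k$. The two remaining probabilities $\PP(K_n=1)$ and $\PP(K_n=n)$ are explicit products. Unless stated otherwise, the positive constants $c,C$ and those implied by $O$ and $\asymp$ depend only on $\alpha_0$.

\item Let
\[
F(s)=\prod_{j=1}^{n-1}(s+j)\Big/\prod_{i=1}^{k-1}(s+i\alpha).
\]
This function has a unique minimizer $\hth$ on $(-\alpha,\infty)$ (Lemma \ref{saddle}), which is the maximum likelihood estimate of $\theta$ given $K_n=k$. Put $A=1+\hth/\alpha$, and $x_i=1/(\hth+i\alpha)$, $y_i=1/(\hth+i)$ for $i\ge1$. Define
\[
\sigma^2=\sum_{i<k}x_i^2-\sum_{j<n}y_j^2,\qquad
\rho=\sigma^{-3}\Big(\sum_{i<k}x_i^3-\sum_{j<n}y_j^3\Big).
\]
The same formulas, with all sums extended to infinity, define $\sigma_M$ and $\rho_M$.

\item Put $\Lambda=\ln(F(\theta)/F(\hth))$ and $u_\theta=(\hth-\theta)\sigma$. The tail to be estimated is
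\[
T=\PP(K_n\ge k)\ \text{ if }u_\theta\ge0,\qquad T=\PP(K_n<k)\ \text{ if }u_\theta<0.
\]

\item We use three reference laws. The standard normal density is $\varphi$. The variable $W$ is $\ln S_{\alpha,\hth}$ normalized to mean $0$ and variance $1$, and $f_W$ is its density. The Poisson weights are $p_l=e^{-m}m^l/l!$, with $p_l=0$ for $l<0$. We write $(\nabla p)_l=p_l-p_{l-1}$, $\rho_P=2/\sqrt m$ and $\gamma_m=\sqrt{2\pi m}\,p_m$.

\item For a function $f$ and a sequence $b$, set
\begin{align*}
\cE[f](u)&=\int_0^\infty e^{-uy}f(y)\,dy,&\cE[b](u)&=\sum_{l=0}^m b_l\Big(1-\frac u{\sqrt m}\Big)^{m-l}&&(u\ge0),\\
\cE[f](u)&=\int_{-\infty}^0 e^{-uy}f(y)\,dy,&\cE[b](u)&=\sum_{l>m} b_l\Big(1-\frac u{\sqrt m}\Big)^{m-l}&&(u<0).
\end{align*}
Finally, $B_G=\cE[\varphi]$, $B_M=\cE[f_W]$, $B_P=\cE[p]$ and $q=\cE[\varphi''']/(3B_G)$. Up to explicit factors, $B_G(u_\theta)$, $B_M(u_\theta)$ and $B_P(u_\theta)$ are a normal, a tilted Mittag-Leffler and a Poisson tail probability.
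\end{itemize}

\subsection{Main Results}

\begin{theorem}[Uniform precise deviations]\label{main}
Let $\varepsilon_{n,k}=1/(k\ln(2+n^\alpha/k))$. There is $n_0=n_0(\alpha_0)$ such that, for all $0<\alpha\le\alpha_0$, $\theta>-\alpha$ and $2\le k\le n-1$ with $k+n^\alpha\ge n_0$,
\begin{align}
T&=e^{-\Lambda}\,\frac{B_M(u_\theta)B_P(u_\theta)}{B_G(u_\theta)}\,e^{(\rho-\rho_M-\rho_P)q(u_\theta)}\,[1+O(\varepsilon_{n,k})],\label{tail}\\
\PP(K_n=k)&=e^{-\Lambda}\,\frac{f_W(0)\,\gamma_m}{(\hth+k\alpha)\sigma}\,[1+O(\varepsilon_{n,k})].\label{local}
\end{align}
Moreover $T\le1-c$, so \eqref{tail} also gives the opposite tail $1-T$ with relative error $O(\varepsilon_{n,k})$.
\end{theorem}

We have $\varepsilon_{n,k}\le1/(k\ln2)$ and $\varepsilon_{n,k}\le1/\ln(2+n^\alpha)$. Thus, for fixed $\alpha$, the error tends to zero uniformly in $k$ and $\theta$. For fixed $\theta$ the upper tail can be written as a correction of \eqref{PZ}.

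\begin{theorem}[From fluctuations to the end of the support]\label{fixed}
Fix $\alpha\in(0,1)$ and $\theta>-\alpha$. For $t>0$ put $s_t=t^{1-\alpha}/\alpha$ and
\[
\chi(t)=M(\theta)\sqrt{2\pi(1-\alpha)t}\;s_t^{-\theta/\alpha}\,e^{(1-\alpha)t/\alpha}\,\PP(S_{\alpha,\theta}\ge s_t).
\]
Then $\chi(t)=1+O(1/t)$ as $t\to\infty$. As $n\to\infty$, uniformly in $n^\alpha\le k\le n-1$,
\[
\PP(K_n\ge k)=\mathcal A_n(k)\,\chi(t)\,\gamma_{n-k}\,[1+O(1/k)],\qquad t=n\,\frac{1-z(k/n)}{z(k/n)}.
\]
Here the constants depend on $\alpha$ and $\theta$.
\end{theorem}

If $k/n$ stays in a compact subset of $(0,1)$, both new factors are $1+O(1/n)$ and we recover \cite[Theorem 1.1]{PZ}. Section \ref{remarks} shows that the error $O(1/k)$ is attained, and that the moderate deviation error bound stated in \cite{PZ} needs the factor $\chi(t)$.

For the higher orders put
\[
\omega_1=k/n^\alpha,\qquad \omega_2=A/k,\qquad \omega_3=1/\min(A,k).
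\]
With $X_i=x_i/\sigma-m^{-1/2}$ and $Y_j=y_j/\sigma-m^{-1/2}$, let
\[
G_M(w)=\frac{F(\hth+w/\sigma_M)}{F(\hth)\,\EE e^{wW}},\qquad
G_P(\xi)=e^{\sqrt m\,\xi}\,\frac{\prod_{j<n}(1+Y_j\xi)}{\prod_{i<k}(1+X_i\xi)}.
\]
Let $\mu_j$, $\lambda_j$ and $\lambda_j^*$ be the Taylor coefficients at $0$ of $G_M$, $G_P$ and $G_P(\xi)/(1+X_k\xi)$. They do not depend on $\theta$. Finally let
\[
b_i=\frac{(-1)^{i-1}\prod_{j=1}^{n-1}(j-i\alpha)}{\alpha^{k-1}(i-1)!\,(k-i)!\,F(\theta)},\qquad
t_i=\frac{(k-i)\alpha}{\theta+i\alpha}\,b_i\qquad(1\le i\le k),
\]
with $b_i=t_i=0$ for $i>k$.

\begin{theorem}[Expansions to every order]\label{all}
There is $\delta_0=\delta_0(\alpha_0)>0$ such that the following hold for all $J\ge1$, $0<\alpha\le\alpha_0$, $\theta>-\alpha$ and $2\le k\le n-1$. The constants depend only on $\alpha_0$ and $J$.
\begin{itemize}
\item[(a)] If $\omega_1\le\delta_0$, then replacing $\PP(K_n<k)$ by $\sum_{i\le J}t_i$ and $\PP(K_n=k)$ by $\sum_{i\le J}b_i$ gives $T$ and $\PP(K_n=k)$ with relative error $O(\omega_1^J)$.
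\item[(b)] If $\omega_2\le\delta_0$ and $\tilde f=\sum_{j<2J}(-1)^j\mu_jf_W^{(j)}$, then $T$ and $\PP(K_n=k)$ are given, with relative error $O(\omega_2^J)$, by
\[
e^{-\Lambda}\cE[\tilde f]\big((\hth-\theta)\sigma_M\big)\qquad\text{and}\qquad e^{-\Lambda}\cE[\tilde f]\big((\hth+k\alpha)\sigma_M\big).
\]
\item[(c)] If $\omega_3\le\delta_0$, then $T$ and $\PP(K_n=k)$ are given, with relative error $O(\omega_3^J)$, by
\[
e^{-\Lambda}\sum_{j<6J}\lambda_jm^{j/2}\cE[\nabla^jp](u_\theta)\qquad\text{and}\qquad
\frac{e^{-\Lambda}\sqrt m}{(\hth+k\alpha)\sigma}\sum_{j<6J}\lambda_j^*m^{j/2}(\nabla^jp)_m.
\]
\end{itemize}
Moreover $\min(\omega_1,\omega_2,\omega_3)\le\max(k,n^\alpha)^{-1/3}$. Hence, once $k+n^\alpha$ is large, one of these expansions, taken with $3J$ in place of $J$, has relative error $O((k+n^\alpha)^{-J})$.
\end{theorem}

For fixed $\alpha$, every polynomial accuracy in $n$ is therefore reached uniformly in $k$ and $\theta$.

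Our contour integral is taken in the parameter $\theta$, whereas \cite{PZ} uses the generating function of the Sibuya law. For $\alpha=0$, Chen and Temme \cite{CT} used such an integral, with a pole at $\theta$, to approximate the tail by an incomplete beta function. Expanding a tilted law and integrating it against an exponential is Esscher's method; see \cite{D}. Non-normal reference laws appear in \cite{WBB}, and factors like $\gamma_m$ appear in Temme's uniform estimates of Stirling numbers \cite{T}. The product in \eqref{tail} is modelled on the composite approximations of matched asymptotics, and (c) is a series of Poisson--Charlier type. The main work here is to prove error bounds that stay uniform between the three reference laws.

Section \ref{rep} sets up the integrals. Section \ref{sec:local} compares them and proves \eqref{local}. Section \ref{sec:global} completes the proofs, and Section \ref{remarks} discusses sharpness.

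\section{Integral Representation of the Distribution of $K_n$}\label{rep}

The first lemma is Hermite's formula for Newton interpolation, read probabilistically.

\begin{lemma}\label{hermite}
For a positively oriented contour surrounding all poles,
\[
\PP(K_n=k)=\frac1{2\pi\ii F(\theta)}\oint\frac{F(s)\,ds}{s+k\alpha},\qquad
\PP(K_n\ge k)=\frac1{2\pi\ii F(\theta)}\oint\frac{F(s)\,ds}{s-\theta}.
\]
If the pole $\theta$ is left outside, the last expression equals $-\PP(K_n<k)$.
\end{lemma}

\begin{proof}
Put $\pi_l(s)=\prod_{i=1}^{l-1}(s+i\alpha)$ and $\Pi(s)=\prod_{j=1}^{n-1}(s+j)$. The transition probabilities show that $\PP(K_n=l)=d_l\pi_l(\theta)/\Pi(\theta)$, where $d_l$ does not depend on $\theta$. Summing over $l$ gives $\Pi=\sum_ld_l\pi_l$. Hence the polynomial part of $F=\Pi/\pi_k$ is $F_+=\sum_{l\ge k}d_l\pi_l/\pi_k$. Since $F-F_+$ vanishes at infinity, $\frac1{2\pi\ii}\oint F(s)(s-z)^{-1}ds=F_+(z)$. Now $F_+(-k\alpha)=d_k=F(\theta)\PP(K_n=k)$ and $F_+(\theta)=F(\theta)\PP(K_n\ge k)$. Removing the residue at $\theta$ subtracts $1$.
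\end{proof}

Write $a=\hth+\alpha=\alpha A$, $Q=\hth+k\alpha$, $R=\hth+k>1$ and $\varepsilon=\min(1,A)/k$.

\begin{lemma}\label{saddle}
The function $F$ has exactly one critical point $\hth$ in $(-\alpha,\infty)$, and it is the minimizer. We have $H:=\sum_{i<k}(x_i-y_i)=\sum_{k\le j<n}y_j$, and
\begin{equation}\label{sig}
\frac{ck^2}{RQ^2}\le\sigma^2\le\frac{\min(k,m)}{a^2},\qquad
\ln\Big(1+\frac mR\Big)\le H\le\frac mR,\qquad \varepsilon\le C\varepsilon_{n,k}.
\end{equation}
In particular $u_\theta<a\sigma\le\sqrt m$.
\end{lemma}

\begin{proof}
The function $F$ tends to $+\infty$ at both ends of the interval. At any critical point $\hth$, the two expressions for $H$ agree. Therefore
\[
(\ln F)''(\hth)=\sigma^2=\sum_{i<k}(x_i-y_i)(x_i+y_i-y_k)+\sum_{k\le j<n}y_j(y_k-y_j)\ge\sum_{i<k}(x_i-y_i)x_i>0.
\]
This proves uniqueness. The lower bound on $\sigma^2$ follows from
\begin{equation}\label{xy}
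x_i-y_i=\frac{(1-\alpha)i}{\hth+i}\,x_i .
\end{equation}
Clearly $\sigma^2\le k/a^2$. Also $\sigma^2\le2H/a-\sum_{k\le j<n}y_j^2=\sum_{k\le j<n}(2y_j/a-y_j^2)\le m/a^2$. The bounds on $H$ follow from its second expression.

If $\ell=\ln(n^\alpha/k)\ge2$, take $b=1/(\ell-1)$ and $s=\alpha(b-1)\le0$. Then $\alpha(\ln F)'(s)\ge\alpha\ln n-1/b-1-\ln k=0$, so $A\le1/(\ell-1)$. This gives the last bound, which is trivial if $\ell<2$.
\end{proof}

Let $L(z)=z-\ln(1+z)$. By the critical equation, $F(\hth+w/\sigma)=F(\hth)e^{\kappa(w)}$, where
\[
\kappa(w)=\sum_{i<k}L(x_iw/\sigma)-\sum_{j<n}L(y_jw/\sigma)=\frac{w^2}2-\frac{\rho w^3}3+\cdots.
\]
For a contour $\cK$ passing upwards through $0$, and for real $u\ne0$, write
\[
\cI_\cK[\Phi](u)=\frac{\operatorname{sgn}u}{2\pi\ii}\int_\cK\frac{\Phi(w)}{u+w}\,dw .
\]
Put $r=R\sigma$ and $u_*=Q\sigma<r$. Let $\cC$ be the circle $|w+r|=r$, and let $B(u)=\cI_\cC[e^\kappa](u)$ for $u<2r$. Lemma \ref{hermite} becomes
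\begin{equation}\label{exact}
T=e^{-\Lambda}B(u_\theta),\qquad \PP(K_n=k)=e^{-\Lambda}B(u_*).
\end{equation}
The function $B$ does not involve $\theta$, so estimates that are uniform in $u$ are uniform in $\theta$. We assume $u\ne0$ below. The case $u=0$ follows by continuity from the right.

Let $\Sigma$ be the closed region $\pi/2\le|\arg w|\le2\pi/3$, and let $V$ consist of the two rays $\arg w=\pm2\pi/3$. On $\Sigma$ we have $\re w^2\le-|w|^2/2$, and
\begin{equation}\label{kernel}
|u+w|\ge(|u|+|w|)/3
\end{equation}
for all real $u$. On any circle $|w+r'|=r'$ we have $|u+w|^2=u^2+(1-u/r')|w|^2$. So \eqref{kernel} also holds there if $u\le r'$. The arc $|w|\le r'$ of this circle lies in $\Sigma$ and ends on $V$. Whenever \eqref{kernel} holds on $\cK$,
\begin{equation}\label{bound}
|\cI_\cK[\Phi](u)|\le\frac C{1+|u|}\int_\cK|\Phi(w)|\Big(1+\frac1{|w|}\Big)|dw|.
\end{equation}
Put $L_4(z)=L(z)-z^2/2+z^3/3$. For $z\in\Sigma$, and also for $|z|\le3/4$, the formula $L'(z)=z/(1+z)$ gives
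\begin{equation}\label{L}
|L(z)|\le C|z|^2,\quad|L(z)-z^2/2|\le C|z|^3,\quad |L_4(z)|+|zL_4'(z)|\le C|z|^4 .
\end{equation}
On $\Sigma$ the first bound holds with $C=1$.

\begin{lemma}\label{circle}
On $\cC$, the modulus $|e^{\kappa(w)}|$ is a decreasing function of $|w|$, and
\[
|e^{\kappa(w)}|\le\exp\Big(-\frac{ck^2}R\,\frac{|w|^2}{u_*^2+|w|^2}\Big).
\]
If $k\ge6$, then also $|e^{\kappa(w)}|\le C(1+|w|^2/u_*^2)^{-2}$.
\end{lemma}

\begin{proof}
With $v=w/\sigma$ we have $|1+xv|^2=1+x(x-y_k)|v|^2$. Thus
\[
|e^{\kappa(w)}|^2=\prod_{i<k}\frac{1+y_i(y_i-y_k)|v|^2}{1+x_i(x_i-y_k)|v|^2}\prod_{k\le j<n}\big(1-y_j(y_k-y_j)|v|^2\big).
\]
Each factor lies in $[0,1]$ and is nonincreasing in $|v|$. By \eqref{xy}, the factor with index $i<k$ is at most
\[
1-\frac{(x_i-y_i)x_i|v|^2}{1+x_i^2|v|^2}\le1-\frac{ci}R\,\frac{|v|^2}{Q^2+|v|^2}.
\]
This proves the first bound. For the second, keep the four factors with $k-4\le i<k$. Their numerators are bounded because $|v|\le2R$. Their denominators are at least $(1+|v|/Q)^2/9$ by \eqref{kernel}.
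\end{proof}

The reference laws have similar representations. By \eqref{ML} and the Weierstrass product, $\alpha^{-1}\ln S_{\alpha,\hth}$ has variance $\sigma_M^2$, and $\EE e^{wW}=e^{\kappa_M(w)}$ with
\begin{equation}\label{kM}
\kappa_M(w)=\sum_{i\ge1}\big[L(x_iw/\sigma_M)-L(y_iw/\sigma_M)\big].
\end{equation}
For fixed parameters and real $\tau$, Stirling's formula shows that $e^{\kappa_M(w)+\tau w}$ decays exponentially in $\Sigma$. Fourier inversion, followed by a rotation of the contour, gives
\begin{equation}\label{IM}
\cI_V[w^je^{\kappa_M+\tau w}]=(-1)^j\cE[f_W^{(j)}(\cdot-\tau)].
\end{equation}
In the same way, $\cI_V[e^{w^2/2}]=B_G$ and $\cI_V[-\frac13w^3e^{w^2/2}]=qB_G$. Since $\varphi'(0)=\varphi'''(0)=0$,
\begin{equation}\label{G}
B_G(u)\asymp\frac1{1+|u|},\qquad|q(u)|\le\frac C{1+|u|},\qquad|u|B_G(u)=\varphi(0)+O(u^{-2}).
\end{equation}

For the Poisson law put
\[
\zeta=\frac1{1+w/\sqrt m},\qquad\xi=w\zeta=\sqrt m(1-\zeta),\qquad\kappa_P(w)=m\ln\Big(1+\frac w{\sqrt m}\Big)-\sqrt m\,\xi .
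\]
Then $e^{\kappa_P}=\sum_lp_l\zeta^{l-m}$. The circle $\cC_P=\{|w+\sqrt m|=\sqrt m\}$ corresponds to $|\zeta|=1$. On it, $|\xi|=|w|$ and $\re\kappa_P=-|w|^2/2$. Changing the variable to $\zeta$ and expanding the kernel in a geometric series gives
\begin{equation}\label{IP}
\cI_{\cC_P}[\xi^je^{\kappa_P}](u)=m^{j/2}\cE[\nabla^jp](u)\qquad(u\le\sqrt m).
\end{equation}
For every $b$ we have
\begin{equation}\label{mob}
1+bw=\zeta^{-1}\big(1+(b-m^{-1/2})\xi\big).
\end{equation}
Consequently $e^{\kappa}=e^{\kappa_P}G_P(\xi)$. The sums $P_l=\sum_{i<k}X_i^l-\sum_{j<n}Y_j^l$ satisfy $P_1=\sqrt m$, $P_2=0$ and $P_3=\rho-\rho_P$. Thus, when all $|X_i\xi|$ and $|Y_j\xi|$ are less than $1$,
\begin{equation}\label{GP}
\ln G_P(\xi)=\sum_{l\ge3}P_l(-\xi)^l/l .
\end{equation}

\section{Local Precise Deviations}\label{sec:local}

The next lemma is the source of the error $O(1/k)$. If two phases are within $\eta$ of each other and both are nearly Gaussian, then the two small parameters multiply.

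\begin{lemma}\label{compare}
Let $\nu\ge1$, $0<\eta\le1$ and $c\sqrt\nu\le\ell\le\infty$. Let $\cK$ be the part $|w|\le\ell$ of $V$, or of a circle $|w+r'|=r'$ with $r'\ge\ell$. Suppose that on $\cK$, for $j=0,1$, we have $\kappa_j=w^2/2-\rho_jw^3/3+e_j(w)$ and
\begin{gather*}
\re\kappa_j\le-c\min(|w|,|w|^2),\qquad|\rho_j|\le C\nu^{-1/2},\qquad|e_j|\le C|w|^4/\nu,\\
|\rho_1-\rho_0|\le C\eta\nu^{-1/2},\qquad|e_1-e_0|\le C\eta|w|^4/\nu .
\end{gather*}
Then, for all real $u\ne0$,
\[
\cI_\cK[e^{\kappa_1}-e^{\kappa_0}](u)=(\rho_1-\rho_0)q(u)B_G(u)+O\Big(\frac\eta{\nu(1+|u|)}\Big).
\]
\end{lemma}

\begin{proof}
Put $\kappa_s=(1-s)\kappa_0+s\kappa_1$. Then $e^{\kappa_1}-e^{\kappa_0}=(\kappa_1-\kappa_0)\int_0^1e^{\kappa_s}ds$, and $|e^{\kappa_s}-e^{w^2/2}|\le|\kappa_s-w^2/2|\,e^{-c\min(|w|,|w|^2)}$. Hence
\[
\Big|e^{\kappa_1}-e^{\kappa_0}+\frac{\rho_1-\rho_0}3w^3e^{w^2/2}\Big|\le\frac{C\eta}\nu(|w|^4+|w|^8)\,e^{-c\min(|w|,|w|^2)} .
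\]
Now apply \eqref{bound}. In the Gaussian term, extend $\cK$ radially to infinity at a cost $O(\eta e^{-c\nu}/(1+|u|))$, and deform the resulting contour to $V$.
\end{proof}

Put $N=1+A$. For $b\ge0$ let
\[
\Xi(b,\tau)=\frac1{2\pi\ii}\int_V\frac{e^{\kappa_M(w)+\tau w}}{1+bw}\,dw .
\]
Thus $\Xi(0,\tau)=f_W(-\tau)$, and $\Xi(1/u,\tau)=u\,\cE[f_W(\cdot-\tau)](u)$ for $u>0$.

\begin{lemma}\label{bases}
\textup{(a)} For every value of $\hth>-\alpha$, we have $a^2\sigma_M^2\asymp N$, $\rho_M=O(N^{-1/2})$ and
\[
B_M=B_G\,e^{\rho_Mq+O(1/N)}\ \text{ on }\mathbb R,\qquad f_W(0)=\varphi(0)e^{O(1/N)} .
\]
For $b\ge0$ and $|\tau|\le c$,
\begin{equation}\label{grad}
|\partial_b\Xi|+|\partial_\tau\Xi|\le C(N^{-1/2}+b+|\tau|).
\end{equation}
\textup{(b)} On $(-\infty,\sqrt m]$ we have $B_P=B_G\,e^{\rho_Pq+O(1/m)}$.
\end{lemma}

\begin{proof}
(a) Since $x_i=1/(\alpha(A+i-1))$,
\begin{equation}\label{sums}
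\sum_{i\ge1}y_i^l\le\sum_{i\ge1}x_i^l\le N/a^l\qquad(l\ge2).
\end{equation}
By \eqref{xy}, $x_i-y_i\ge(1-\alpha)x_i/2$ for $i\ge A$. Using $i=1$ if $A\le1$, and $A\le i\le3A$ otherwise, we get $\sigma_M^2\ge cN/a^2$. So $a^2\sigma_M^2\asymp N$ and $\rho_M=O(N^{-1/2})$. By \eqref{L}, the fourth-order remainder of $\kappa_M$ is $O(|w|^4/N)$ on $V$.

For $v\in V$ and $x>0$, the argument of $v^2/(1+xv)$ lies in $[2\pi/3,4\pi/3]$ modulo $2\pi$. Therefore
\begin{equation}\label{wedge}
\re[L(x_iv)-L(y_iv)]=\re\int_{y_i}^{x_i}\frac{xv^2\,dx}{1+xv}\le-\frac{|v|^2}2\int_{y_i}^{x_i}\frac{x\,dx}{1+x|v|}.
\end{equation}
Summing over $i$ gives
\[
\re\kappa_M(w)\le-\frac{|w|^2}{4(1+|w|/(a\sigma_M))}\le-c\min(|w|,|w|^2)\qquad(w\in V).
\]
Lemma \ref{compare}, with $\kappa_0=w^2/2$, $\nu=N$ and $\eta=1$, now yields $B_M/B_G=1+\rho_Mq+O(1/N)$.

To write this in exponential form we need $B_M\ge cB_G$ when $N$ is bounded. The function $(1+y_iv)/(1+x_iv)$ is the Laplace transform of a variable that is exponential with mean $x_i$ with probability $1-y_i/x_i$, and is zero otherwise. So \eqref{kM} gives $-W\overset d=U+U'$ with independent summands, where $\sigma_MU$ is this variable for $i=1$. For bounded $N$ we have $1-y_1/x_1\ge c$ and $x_1/\sigma_M\asymp1$, so $d:=\EE U\asymp1$. The variable $U'$ has mean $-d$ and variance at most $1$. The inequalities of Cantelli and Chebyshev give $\PP(-C\le U'\le-d/2)\ge c$. Convolving with the exponential part of $U$ shows that $f_W\ge c$ on $[-d/2,d/2]$. Hence $B_M(u)\ge c/(1+|u|)$, as required. Letting $u\to\infty$ gives the formula for $f_W(0)$.

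Up to sign, both derivatives of $\Xi$ equal $\frac1{2\pi\ii}\int_Vwe^{\kappa_M}dw+O(b+|\tau|)$. This integral is $O(N^{-1/2})$, because $\int_Vwe^{w^2/2}dw=0$. This proves \eqref{grad}.

(b) Apply Lemma \ref{compare} to $\kappa_P$ and $w^2/2$ on the arc $|w|\le\sqrt m$ of $\cC_P$, with $\nu=m$ and $\eta=1$. The remaining parts of the contours contribute $O(e^{-cm}/(1+|u|))$. So $B_P/B_G=1+\rho_Pq+O(1/m)$. For bounded $m$, use $B_P(u)\ge p_m$ if $0\le u\le\sqrt m$, and $B_P(u)\ge p_{m+1}/(1+|u|)$ if $u<0$.
\end{proof}

\begin{lemma}\label{regimes}
There is a small $\delta=\delta(\alpha_0)>0$ such that the following hold when $\varepsilon$ is small enough.
\begin{itemize}
\item[(I)] If $A\le\delta k$, put $\eta=A^2/(kN)$. Then $\sigma=\sigma_M(1+O(\eta))$, $\rho-\rho_M=O(\eta N^{-1/2})$, $m\ge c/\varepsilon$, $u_*\ge ck\sqrt N/A$, and
\[
B=B_M\,e^{(\rho-\rho_M)q}[1+O(\varepsilon)]\quad\text{on }(-\infty,u_*].
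\]
\item[(II)] If $A>\delta k$ and $a\le k/\delta$, then $a\sigma\asymp u_*\asymp\sqrt k$, $m\ge ck$, $\rho=O(k^{-1/2})$, and
\[
B=B_G\,e^{\rho q}[1+O(1/k)]\quad\text{on }(-\infty,u_*].
\]
\item[(III)] If $a>k/\delta$, put $\eta=k/R$. Then $m\asymp\eta k$, $r=\sqrt m(1+O(\eta))$, $\rho-\rho_P=O(\eta m^{-1/2})$, and
\[
B=B_P\,e^{(\rho-\rho_P)q}[1+O(1/k)]\quad\text{on }(-\infty,\sqrt m].
\]
\end{itemize}
\end{lemma}

\begin{proof}
We choose $\delta$ in cases (I) and (III), and only then treat (II). In (II) and (III) we have $\varepsilon\asymp1/k$, so $k$ is large.

In each case we apply Lemma \ref{compare} to $\kappa$ and the relevant reference phase, with $\eta/\nu=O(\varepsilon)$. We also show that the rest of the contours contributes $O(\varepsilon/(1+|u|))$. If $B_0$ and $\rho_0$ belong to the reference law, this gives
\[
B=B_0+(\rho-\rho_0)qB_G+O(\varepsilon/(1+|u|)).
\]
The stated form follows, because $B_0\asymp B_G$, $B_G/B_0=1+O(\nu^{-1/2})$ and $\rho-\rho_0=O(\eta\nu^{-1/2})$.

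\emph{Case (I).} Take $\nu=N$, and note that $\eta\le\delta$ and $\eta/N\le\varepsilon$. The terms present in $\kappa_M$ but not in $\kappa$ satisfy, for $l=2,3,4$,
\begin{equation}\label{missing}
\sigma_M^{-l}\Big(\sum_{i\ge k}x_i^l+\sum_{j\ge n}y_j^l\Big)\le C(\alpha\sigma_M)^{-l}k^{1-l}\le C\eta N^{1-l/2}.
\end{equation}
For small $\delta$, the cases $l=2,3$ give the claims on $\sigma$ and $\rho$. By \eqref{L}, $L_4(z\sigma_M/\sigma)-L_4(z)=O(\eta|z|^4)$ on $V$. Together with \eqref{sums} and the case $l=4$, this shows that the fourth-order remainders of $\kappa$ and $\kappa_M$ differ by $O(\eta|w|^4/N)$.

We next prove decay of $e^\kappa$ on $V$. For small $\delta$, \eqref{xy} gives
\begin{equation}\label{H}
H\ge\frac{1-\alpha}2\sum_{A\le i<k}\frac1{A+i-1}\ge\frac{1-\alpha}2\ln\frac k{4A}\ge16 .
\end{equation}
Let $v=w/\sigma\in V$ with $|v|\le R$, and put $\Omega=\sum_{i<k}\int_{y_i}^{x_i}x(1+x|v|)^{-1}dx$. In these integrals $1/R\le x\le1/a$. Therefore
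\[
\Omega\ge\frac H{2R}\ge\frac8R,\qquad\Omega\ge\frac{\sigma^2}{2(1+|v|/a)} .
\]
Since $\sum_{j\ge k}y_j^2\le2/R$, inequalities \eqref{wedge} and \eqref{L} yield
\begin{equation}\label{decay}
\re\kappa(w)\le-\frac{|v|^2\Omega}2+\frac{2|v|^2}R\le-\frac{|v|^2\Omega}4\le-c\min(|w|,|w|^2).
\end{equation}

Replace the arc $|w|\le r$ of $\cC$ by the corresponding part of $V$. No pole is crossed. On the remaining arc, $|e^\kappa|\le e^{-cr}$ by \eqref{decay} and the monotonicity in Lemma \ref{circle}. Since $Q\ge\alpha(k-1)$, we have $r\ge u_*\ge ck\sqrt N/A$. In particular $r\ge c\sqrt N$ and $r^2\ge c/\varepsilon$. So Lemma \ref{compare} applies with $\ell=r$, and the outer parts contribute $O(e^{-cr}/(1+|u|))=O(\varepsilon/(1+|u|))$.

Finally $m\ge RH\ge kH/2$. Here $H\ge16$, and $H\ge x_1-y_1\ge c/A$ if $A\le1$. Thus $m\ge c/\varepsilon$.

\emph{Case (III).} Take $\nu=m$. Here $\eta\le\delta$ and $a\asymp R$, so $H\asymp\eta^2$ by \eqref{xy}. For small $\delta$, \eqref{sig} gives $m\asymp\eta^2R=\eta k$ and $n\le2k$. Hence $x_i$ and $y_j$ are $R^{-1}(1+O(\eta))$ for $i\le k$ and $j<n$. By the critical equation,
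\[
\sigma^2-\frac m{R^2}=\sum_{i<k}\Big(x_i-\frac1R\Big)^2-\sum_{j<n}\Big(y_j-\frac1R\Big)^2=O\Big(\frac{\eta m}{R^2}\Big).
\]
It follows that $r=\sqrt m(1+O(\eta))$ and
\begin{equation}\label{XY}
|X_i|,\,|Y_j|\le C\eta/\sqrt m\le Ck^{-1/2},\qquad |P_l|\le k(C\eta/\sqrt m)^l .
\end{equation}
In particular $\rho-\rho_P=P_3=O(\eta/\sqrt m)$. The poles of $e^\kappa$ lie at $-\sqrt m(1+O(\eta))$, so we may replace $\cC$ by $\cC_P$. There $|\xi|=|w|\le2\sqrt m$ and $|\xi-w|=|w|^2/\sqrt m$. Thus \eqref{GP} gives
\begin{equation}\label{III}
|\ln G_P(\xi)|\le\frac{C\eta|w|^3}{\sqrt m}\le\frac{|w|^2}4,\qquad
\Big|\ln G_P(\xi)+\frac{\rho-\rho_P}3w^3\Big|\le\frac{C\eta|w|^4}m .
\end{equation}
Lemma \ref{compare} applies on the arc $|w|\le\sqrt m$. On the other arc, $|e^\kappa-e^{\kappa_P}|\le C\eta me^{-m/4}$. Both errors are $O(\eta/(m(1+|u|)))$, and $\eta/m\asymp1/k$.

\emph{Case (II).} Take $\nu=k$ and $\eta=1$. Here $Q\asymp a$ and $R\asymp k$. So \eqref{sig} gives $a\sigma\asymp u_*\asymp\sqrt k$ and $m\ge ck$. Since $\sum_{j<n}y_j=\sum_{i<k}x_i\le k/a$,
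\begin{equation}\label{sumsII}
\sum_{i<k}x_i^l+\sum_{j<n}y_j^l\le2k/a^l .
\end{equation}
By \eqref{L} and Lemma \ref{circle}, Lemma \ref{compare} applies on the arc $|w|\le u_*$ of $\cC$. On the other arc, the geometric mean of the two bounds in Lemma \ref{circle} is at most $Ce^{-ck}(1+|w|^2/u_*^2)^{-1}$. Its integral is $O(\sqrt k\,e^{-ck})$. The outer part of the Gaussian contour is exponentially small as well.
\end{proof}

\begin{proof}[Proof of \eqref{local}]
For large $n_0$, $\varepsilon$ is small by \eqref{sig}. By \eqref{exact}, it is enough to show that $u_*B(u_*)=f_W(0)\gamma_m[1+O(\varepsilon)]$. Note that $\gamma_m=e^{O(1/m)}$.

In case (I), both $1/(u_*\sqrt N)$ and $u_*^{-2}$ are $O(\varepsilon)$. Lemma \ref{regimes}, \eqref{G} and \eqref{grad} give
\[
u_*B(u_*)=\Xi(1/u_*,0)[1+O(\varepsilon)]=f_W(0)[1+O(\varepsilon)].
\]
Since $m\ge c/\varepsilon$, this is the claim.

In cases (II) and (III) we have $f_W(0)=\varphi(0)[1+O(1/k)]$. We prove slightly more than is needed, namely
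\begin{equation}\label{far}
uB(u)=\varphi(0)\gamma_m[1+O(1/k)]\quad\text{for }u=(\hth-s)\sigma,\ -k\alpha\le s\le\min(k,\hth/2).
\end{equation}
In case (II), $u\asymp\sqrt k$, and \eqref{far} follows from Lemma \ref{regimes} and \eqref{G}. In case (III), $X:=1/u-m^{-1/2}=O(\eta/\sqrt m)$. By \eqref{mob}, $u/(u+w)=\zeta/(1+X\xi)$. Using \eqref{III}, we obtain
\[
uB(u)-\sqrt mB(\sqrt m)=-\frac X{2\pi\ii}\int_{\cC_P}e^{\kappa_P}\xi\zeta\,dw+O(\eta/m).
\]
By \eqref{IP}, the integral is a multiple of $p_m-p_{m-1}=0$. Finally, Lemma \ref{regimes} and \eqref{G} give $B(\sqrt m)=p_m[1+O(1/k)]$. This proves \eqref{far}.
\end{proof}

\section{Global Precise Deviations}\label{sec:global}

By \eqref{exact}, the tails follow from the same estimates, with no summation of local probabilities.

\begin{proof}[End of the proof of Theorem \ref{main}]
By Lemma \ref{bases},
\[
B_Me^{-\rho_Mq}/B_G=e^{O(1/N)},\qquad B_Pe^{-\rho_Pq}/B_G=e^{O(1/m)} .
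\]
The first quotient is $1+O(\varepsilon)$ in cases (II) and (III). The second is $1+O(\varepsilon)$ in cases (I) and (II). Since $u_\theta<\min(u_*,\sqrt m)$, inserting these quotients in Lemma \ref{regimes} proves \eqref{tail}. It also shows that
\begin{equation}\label{order}
T\asymp e^{-\Lambda}/(1+|u_\theta|).
\end{equation}

For $\theta'>\theta$, the ratio $\pi_l(\theta')/\pi_l(\theta)$ increases with $l$. So $K_n$ is stochastically increasing in $\theta$, and $T\le\max(B(0+),B(0-))$. These two numbers are the two tails at $\theta=\hth$, and they add up to $1$. Each is at least $c$ by \eqref{order}. Thus $T\le1-c$.
\end{proof}

\begin{rmk}\upshape
Suppose $k/n$ stays in a compact subset of $(0,1)$. Then $H\le m/R$ is bounded, so \eqref{H} forces $A\ge cn$. Theorem \ref{main} and Lemma \ref{bases} give
\[
T=e^{-\Lambda}B_G(u_\theta)e^{\rho q(u_\theta)}[1+O(1/n)]
\]
for all $\theta>-\alpha$, with constants that also depend on the compact set. For $\theta$ proportional to $n$, this covers the Gaussian fluctuations of \cite{CDF} and the precise moderate and large deviations on both sides of the mean.
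\end{rmk}

\begin{proof}[Proof of Theorem \ref{fixed}]
Take $\alpha_0=\alpha$. In this proof the constants also depend on $\theta$. Put $\beta=1/\alpha-1$ and
\[
D(s)=\ln(1+n/s)-\alpha^{-1}\ln(1+\alpha k/s).
\]
With $z=n/(n+t)$, the equation $h'(z)=0$ reads $D(t)=0$. The strict concavity of $w\mapsto(1+w)^\alpha$ shows that $t$ is the only positive zero of $D$. Direct substitution gives
\begin{gather*}
s_t=\frac{k+t/\alpha}{(n+t)^\alpha},\qquad 1-e^{-I'(x)}=(1-z)^\alpha=\frac t{t+\alpha k},\\
nI(x)=k\ln\Big(1+\frac t{\alpha k}\Big)-n\ln\Big(1+\frac tn\Big),\qquad kz^2|h''(z)|=(t+\alpha k)(t+n)D'(t).
\end{gather*}
Write $f=\ln F=f_0+g+\text{const}$, where
\[
f_0(s)=\ln M(s)-\frac s\alpha\ln s_t,\qquad g(s)=\ln\frac{\Gamma(n+s)}{\Gamma(k+s/\alpha)}+\frac s\alpha\ln s_t .
\]
Stirling's formula gives
\[
e^{g(t)-g(\theta)}=\Big(\frac k{n^\alpha s_t}\Big)^{\theta/\alpha}\sqrt{\frac{n(t+\alpha k)}{\alpha k(t+n)}}\;e^{\beta t-nI(x)}[1+O(1/k)].
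\]
Hence the formula to be proved is equivalent to
\begin{equation}\label{goal}
\PP(K_n\ge k)=\PP(S_{\alpha,\theta}\ge s_t)\,e^{g(t)-g(\theta)}\sqrt{\frac\beta{tD'(t)}}\;\gamma_m[1+O(1/k)].
\end{equation}

Let $\Psi=\Gamma'/\Gamma$. The expansion $\Psi(y)=\ln y-1/(2y)+O(y^{-2})$ and its derivative give
\begin{equation}\label{g}
g'(t)=O(1/k),\qquad g''(s)=\frac1{s+n}-\frac1{\alpha(s+\alpha k)}+O(k^{-2})\quad(s>-\alpha).
\end{equation}
For $s\ge1$ they also give
\begin{equation}\label{D}
|f'(s)-D(s)|+s|f''(s)-D'(s)|\le\frac{Cn}{(s+k)(s+n)}+\frac C{s^2}.
\end{equation}
Put $u_M=(\hth-\theta)\sigma_M$ and $\tau=f_0'(\hth)/\sigma_M$. Then $\alpha^{-1}\ln(S_{\alpha,\hth}/s_t)=\sigma_M(W+\tau)$. The change of measure \eqref{ML} yields
\begin{equation}\label{tilt}
e^{f_0(\hth)-f_0(\theta)}\,\cE[f_W(\cdot-\tau)](u_M)=
\begin{cases}\PP(S_{\alpha,\theta}\ge s_t),&u_M\ge0,\\ \PP(S_{\alpha,\theta}<s_t),&u_M<0.\end{cases}
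\end{equation}
This identity, like Lemma \ref{bases}(a), holds with any number greater than $-\alpha$ in place of $\hth$. If we use $t$ and let $t\to\infty$, then $\tau=O(t^{-3/2})$ and $u_M=\sqrt{\beta t}\,[1+O(1/t)]$. By \eqref{grad},
\begin{equation}\label{MLtail}
\PP(S_{\alpha,\theta}\ge s_t)=\frac{e^{f_0(t)-f_0(\theta)}}{\sqrt{2\pi\beta t}}[1+O(1/t)].
\end{equation}
Since $e^{f_0(t)}=\alpha^{-1/2}e^{-\beta t}[1+O(1/t)]$, we get $\chi(t)=1+O(1/t)$.

We now prove \eqref{goal} in three ranges. Let $C_1$ be a large constant.

\emph{Range $A>\delta k$.} Here $n\le Ck$, $m\asymp k^2/a$ and $\sigma^2\asymp m/a^2$. In case (III) this is part of Lemma \ref{regimes}. In case (II) we also use $a\asymp k$ and $\ln(1+m/R)\le H\le k/a$. Pairing the terms with $i=j<k$ shows that $|f'''(s)|\le C(k^2/a^4+m/a^3)\le C\sigma^2/a$ for $|s-\hth|\le a/2$. By \eqref{D}, $D(\hth)=O(\sigma^2a/k)$, and $D'(s)=\sigma^2[1+O(1/k)]$ when $s-\hth=O(a/k)$. So $D$ changes sign within $O(a/k)$ of $\hth$. Therefore
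\[
t=\hth[1+O(1/k)],\qquad D'(t)=\sigma^2[1+O(1/k)],\qquad f(t)-f(\hth)=O(1/k).
\]
Now \eqref{exact} and \eqref{far}, with $s=\theta$, give
\[
\PP(K_n\ge k)=\frac{e^{f(t)-f(\theta)}\gamma_m}{t\sqrt{2\pi D'(t)}}[1+O(1/k)].
\]
Since $t\ge ck$, this and \eqref{MLtail} prove \eqref{goal}.

\emph{Range $C_1\le A\le\delta k$.} Here $\sigma^2\asymp1/a$, and $|f'''(s)|\le C/a^2$ for $|s-\hth|\le a/2$. By \eqref{D}, $D(\hth)=O(1/a)$, and $D'(s)=\sigma^2[1+O(1/a)]$ when $s-\hth=O(1)$. So $t=\hth+O(1)$ if $C_1$ is large, and $\sigma_M^2=f_0''(\hth)=(\beta/t)[1+O(1/t)]$. From \eqref{g} we get
\[
g(\hth)=g(t)+O(1/k),\qquad\tau=-\frac{g'(\hth)}{\sigma_M}=O\Big(\frac{\sqrt A}k\Big),
\]
and
\[
\frac{\sigma^2}{\sigma_M^2}=1+\frac{g''(\hth)}{\sigma_M^2}=\frac{tD'(t)}\beta+O(1/k).
\]
Also $u_\theta\asymp u_M\asymp\sqrt A$ and $1/u_\theta-1/u_M=O(\sqrt A/k)$. Lemma \ref{regimes}, \eqref{G} and \eqref{grad} give
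\[
u_\theta B(u_\theta)=\Xi(1/u_\theta,0)[1+O(1/k)]=\Xi(1/u_M,\tau)[1+O(1/k)].
\]
Dividing \eqref{exact} by \eqref{tilt}, we find
\[
\frac{\PP(K_n\ge k)}{\PP(S_{\alpha,\theta}\ge s_t)}=e^{g(\hth)-g(\theta)}\,\frac{\sigma_M}\sigma\,[1+O(1/k)].
\]
As $m\ge ck$, this proves \eqref{goal}.

\emph{Range $A<C_1$.} The critical equation gives $\Psi(A)=\ln(k/n^\alpha)+O(1)$. Since $k\ge n^\alpha$, it follows that $A\asymp1$ and $k\asymp n^\alpha$. Then $D(t)=0$ forces $t/n\to0$, and $k/n^\alpha=s_t[(1+t/n)^\alpha-(t/n)^\alpha]$ shows that $t\asymp1$. By \eqref{g}, $g'$ and $g''$ are $O(1/k)$ on bounded subsets of $(-\alpha,\infty)$. So all factors on the right of \eqref{goal}, except the first, are $1+O(1/k)$. Moreover $\tau$, $u_\theta-u_M$ and $\rho-\rho_M$ are $O(1/k)$.

The function $B_M$ is $1$-Lipschitz on each half-line, $u_M$ is bounded, and $f_W$ is bounded near $0$ by \eqref{grad}. By Lemma \ref{regimes}, $T$ therefore differs from \eqref{tilt} by $O(1/k)$. Whichever tail $T$ denotes, we conclude that $\PP(K_n\ge k)=\PP(S_{\alpha,\theta}\ge s_t)+O(1/k)$. The last probability is bounded below, so \eqref{goal} follows.
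\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
Each condition $\omega_i\le\delta_0$ makes $\varepsilon$ small; for $i=1$ this follows from \eqref{sig}. So Lemma \ref{regimes}, \eqref{order} and the estimate $B(u_*)\asymp1/u_*$ are available, since their proofs used only the smallness of $\varepsilon$. In (b) and (c) it is therefore enough to approximate $B(u)$ within $O(\omega_i^J/(1+|u|))$.

(a) Taking residues in Lemma \ref{hermite} gives $\PP(K_n=k)=\sum_ib_i$ and $\PP(K_n<k)=\sum_it_i$. The reflection formula gives $1/|\Gamma(1-i\alpha)|\le\Gamma(1+i\alpha)\le i!$. Also $\Psi\ge\ln(n/2)$ on $[n-k,\infty)$. Hence
\[
\Big|\frac{b_i}{b_1}\Big|=\binom{k-1}{i-1}\frac{\Gamma(n-i\alpha)\,\Gamma(1-\alpha)}{\Gamma(n-\alpha)\,|\Gamma(1-i\alpha)|}\le Ci(2\omega_1)^{i-1},\qquad
\Big|\frac{t_i}{t_1}\Big|\le\frac{\theta+\alpha}{\theta+i\alpha}\Big|\frac{b_i}{b_1}\Big|.
\]
This proves the claim for $\PP(K_n=k)$, and for $T$ when $u_\theta<0$. It also shows that $t_1\le C$ and $\sum_{i>J}|t_i|\le C\omega_1^J(\theta+\alpha)/\alpha$.

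Suppose $u_\theta\ge0$. We have $A\le1$, so $u_\theta\le a\sigma\le C$, and $x_i(\hth-\theta)\le1/i$ for $i\ge2$. Since $L\ge0$ on $(-1,\infty)$,
\[
\Lambda\le\sum_{i<k}L\big(x_i(\theta-\hth)\big)\le\ln\frac a{\theta+\alpha}+C .
\]
By \eqref{order}, $T\ge c(\theta+\alpha)/\alpha$. This completes (a).

(b) We are in case (I). Put $\ell=\alpha\sqrt k\,\sigma_M/2$, so that $\ell^{-2}\asymp\eta\le\omega_2$. We have
\[
\ln G_M(w)=\sum_{j\ge n}L(y_jw/\sigma_M)-\sum_{i\ge k}L(x_iw/\sigma_M).
\]
For $|w|\le\ell$, all the arguments of $L$ have modulus at most $3/4$. By \eqref{L} and \eqref{missing}, $G_M$ is analytic and bounded on this disc. Cauchy's estimates give $|\mu_j|\le C\ell^{-j}$ and
\[
\Big|G_M(w)-\sum_{j<2J}\mu_jw^j\Big|\le C(|w|/\ell)^{2J}\qquad(|w|\le\ell/2).
\]
Rescale $w$ and $u$ by the factor $\sigma_M/\sigma\asymp1$ in the contour integral of case (I). The function $e^\kappa$ becomes $e^{\kappa_M}G_M$. By \eqref{decay} and Lemma \ref{circle}, the part $|w|>\ell/2$ contributes $O(e^{-c\ell}/(1+|u|))$. On the remaining part, replace $G_M$ by its Taylor polynomial, and then extend the contour to $V$. By \eqref{bound}, the total error is $O(\ell^{-2J}/(1+|u|))$. Formula \eqref{IM} evaluates the result.

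(c) Put $\ell=\omega_3^{-1/6}$. We claim that $G_P$ and $G_P(\xi)/(1+X_k\xi)$ are analytic and bounded for $|\xi|\le\ell$. In case (III), $\omega_3=1/k$, and the claim follows from \eqref{GP} and \eqref{XY}. In cases (I) and (II), both $m$ and $a^2\sigma^2$ are at least $c/\omega_3$. So $|X_k|\le C\omega_3^{1/2}$, and $|\xi|\le\ell$ implies $|w|\le2\ell$. By \eqref{L} and \eqref{sums} or \eqref{sumsII},
\begin{equation}\label{disc}
|\kappa-w^2/2|+|\kappa_P-w^2/2|\le C\omega_3^{1/2}|w|^3\le C\qquad(|w|\le2\ell).
\end{equation}
This proves the claim.

Let $\cK=\cC_P\cap\{|w|\le\ell/2\}$. For $u=u_\theta$ and $u=u_*$ we have
\[
B(u)=\cI_\cK[e^{\kappa_P}G_P(\xi)](u)+O(e^{-c\ell}/(1+|u|)).
\]
In case (III) this follows from \eqref{III}. In cases (I) and (II), cut the contour used in Lemma \ref{regimes} at $|w|=\ell/2$, and join it to $\cK$ by arcs of the circle $|w|=\ell/2$. These arcs lie in $\Sigma$, so $|e^\kappa|\le Ce^{-\ell^2/16}$ on them by \eqref{disc}.

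For $u=u_\theta$, replace $G_P$ on $\cK$ by its Taylor polynomial of degree $6J-1$. The remainder is $O((|w|/\ell)^{6J})=O(\omega_3^J|w|^{6J})$. Extend the contour to $\cC_P$, and use \eqref{bound} and \eqref{IP}. For $u=u_*$, identity \eqref{mob} gives
\[
\frac{u_*}{u_*+w}=\frac{\sqrt m}{\sqrt m+w}\,\frac1{1+X_k\xi}.
\]
So the same argument applies to $G_P(\xi)/(1+X_k\xi)$, with \eqref{IP} evaluated at $\sqrt m$.

Finally, if $k\le n^{2\alpha/3}$, then $\omega_1\le n^{-\alpha/3}$. Otherwise $\min(\omega_2,\omega_3)\le k^{-1/2}\le\max(k,n^\alpha)^{-1/3}$.
\end{proof}

\section{Concluding Remarks}\label{remarks}

The case $\alpha=1/2$, $\theta=0$ is explicit. Let $Z$ be standard normal and put $\overline\Phi(v)=\PP(Z>v)$. Then $S_{1/2,0}\overset d=\sqrt2|Z|$ and $\PP(K_n=k)=\binom{2n-k-1}{n-1}2^{k+1-2n}$; see \cite{P2}. Equivalently, $\PP(K_n\ge k)=2\PP(\mathrm{Bin}(2n-k,\frac12)\ge n)$. In Theorem \ref{fixed} we have $t=k^2/(4m)$ and
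\[
\chi(t)=2\sqrt{\pi t}\,e^t\,\overline\Phi(\sqrt{2t})=1-\frac1{2t}+O(t^{-2}).
\]

First consider the moderate deviation level $k=\lceil yn^\alpha b_n^{1-\alpha}\rceil$, where $y>0$ is fixed, $b_n\to\infty$ and $b_n/n\to0$. Here $t\asymp b_n$. By the computation in \cite[Section 4]{PZ}, $\mathcal A_n(k)$ equals the main term of \cite[Theorem 1.2]{PZ} up to a factor $1+O((b_n/n)^\alpha)$. So Theorem \ref{fixed} confirms that main term for all fixed $\alpha$ and $\theta$. However, the example shows that $\chi(t)-1$ can be of exact order $1/b_n$. The relative error $O((b_n/n)^\alpha)$ stated in \cite{PZ} therefore fails for slowly growing $b_n$, such as $b_n=\ln n$. It becomes correct once the factor $\chi(t)$ is inserted.

Next take $k=v\sqrt{2n}$, with $v$ in a compact subset of $[1,\infty)$. The normal approximation to the symmetric binomial law, with continuity correction, gives
\[
\PP(K_n\ge k)=2\overline\Phi\Big(\frac{k-1}{\sqrt{2n-k}}\Big)+O(1/n)=2\overline\Phi(v)+\frac{(2-v^2)\varphi(v)}{\sqrt{2n}}+O(1/n).
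\]
On the other hand, $t-nI(k/n)=2t^2/k+O(1/n)$, and
\begin{align*}
\mathcal A_n(k)\chi(t)\gamma_m&=2\overline\Phi\Big(\frac k{\sqrt{2m}}\Big)\frac{1+k/(2m)}{\sqrt{1-k/(2n)}}\,e^{t-nI(k/n)}\gamma_m\\
&=2\overline\Phi(v)+\frac{(v^3+3v)\overline\Phi(v)-2v^2\varphi(v)}{\sqrt{2n}}+O(1/n).
\end{align*}
The difference is $\EE(Z-v)_+^3/\sqrt{2n}+O(1/n)$. Hence the error $O(1/k)$ in Theorem \ref{fixed} cannot be replaced by $o(1/k)$.

Our constants stay bounded as $\alpha\to0$, as $\theta\to-\alpha$ and as $\theta\to\infty$. We do not prove uniformity as $\alpha\to1$. In that limit the zeros and poles of $F$ nearly cancel, and the lower bounds derived from \eqref{xy} degenerate.

\end{document}
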